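# The LP Gap of Tree-Metric MRFs of Depth $h$ Is $\Theta(\log h)$, and Hierarchical Graph Cuts Attain It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *maximum a posteriori* estimation in pairwise random fields whose pairwise potentials are distances in a tree of labels. Constant-factor algorithms are known for $r$-hierarchically well-separated trees ($r$-HSTs) with fixed $r>1$. We determine what is lost as this separation disappears. For non-negative potentials, the worst-case integrality gap of the standard linear programming relaxation is $\Theta(\log h)$ on trees of depth $h$, and $\Theta(\log\frac1{r-1})$ on $r$-HSTs as $r\to1$. On trees with $H$ labels and depth at most $2\log_2H$, it is $\Theta(\log\log H)$. The upper bounds are attained by a randomized move making algorithm that solves only $st$-MINCUT problems. Under the Unique Games Conjecture, no polynomial-time algorithm improves on them by more than a constant factor unless P = NP.

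## 1 Introduction

The labels of a Markov random field (MRF) often form a tree, such as a taxonomy of object classes or a hierarchical clustering of colors [9]. It is then natural to penalize neighboring variables by the tree distance between their labels. Trees are also the main tool for *maximum a posteriori* (MAP) estimation under other distances. Kumar and Koller [18] approximate a given distance by $r$-HSTs, whose edge lengths shrink by a factor $r>1$ at every level. They solve each resulting problem by a hierarchy of graph cuts, and they ask whether this approach extends to other hierarchical distances.

The first case to consider is a tree whose edges shrink slowly, or not at all. The analysis of hierarchical moves sums a geometric series, so it loses a factor of order $r/(r-1)$. Treating the tree as a general metric on $H$ labels loses $O(\log H)$. Neither bound says how much loss is necessary.

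We answer this question up to a constant factor in terms of the depth of the tree, and also in terms of $r$. Our two results are the following.

- **An algorithm.** If every root-to-leaf path branches at most $h$ times, hierarchical graph cuts come within a factor $O(\log h)$ of the linear programming (LP) relaxation. The factor multiplies only the pairwise part of the energy. The same holds for $r$-HSTs with $h=r/(r-1)$ (Theorem 4.3).
- **A matching gap.** For every $n=2^k$ we construct a $2^{1/n}$-HST of depth at most $2n^3$, with at most $2^{2n^3}$ labels. On this tree, an MRF with non-negative potentials has integrality gap at least $k/130$ (Theorem 5.2).

Under the Unique Games Conjecture the gap becomes a hardness result. Graph cuts are then optimal for these classes, up to a constant factor, among all polynomial-time methods. For trees of unrestricted depth we obtain the lower bound $\Omega(\log\log H)$, but we do not prove a matching upper bound.

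## 2 Related Work

Kleinberg and Tardos [15] gave a constant-factor rounding for well-separated trees. With probabilistic tree embeddings [2, 8], it yields $O(\log H)$ for all metrics. The relaxation we use is that of Chekuri *et al.* [5], which is exact when the labels lie on a line. Constant factors are also known for stars [19]. On the move making side, lines can be solved with one graph cut [11], and the uniform metric can be approximated by $\alpha$-expansion [4]. Hierarchical moves were introduced in [18] and related to rounding procedures in [17]. Arbitrary trees can be solved exactly when each unary potential is itself a tree distance to an observed label [9]. We make no such assumption.

For general metrics, Chuzhoy and Naor [7] ruled out constant factors, and Karloff *et al.* [12] proved an $\Omega(\log H)$ integrality gap. Manokaran *et al.* [21] showed how to turn gaps into hardness results. The related 0-extension problem is studied in [1, 6]. The hard label metrics in these works are not trees, and we know of no published super-constant gap for tree metrics.

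Several of our ingredients are borrowed. Cutting a tree at randomly shifted depths goes back to [14], and ignoring short edges to [2]. Comparisons of expansion moves with fractional solutions appear in [16, 20]. Recursive series-parallel graphs [10] and forks in binary trees [3, 22] are classical sources of embedding lower bounds. Our gap instance uses them to exchange two indistinguishable packets of probability mass at every scale.

## 3 Preliminaries

An MRF has $N$ variables $\mathcal V$, edges $\mathcal E$ with weights $w_{ab}\ge0$, and a set $\mathcal L$ of $H\ge2$ labels with a metric $d$. The energy of a labeling $f$ is $Q(f)=U(f)+P(f)$, where

$$U(f)=\sum_a\theta_a(f(a)),\qquad P(f)=\sum_{(a,b)\in\mathcal E}w_{ab}\,d(f(a),f(b)).$$

A *fractional solution* $\mu$ consists of a distribution $\mu_a$ on $\mathcal L$ for each variable, and a coupling $\mu_{ab}$ of $\mu_a$ and $\mu_b$ for each edge. We write $U(\mu)$ and $P(\mu)$ for the corresponding expected costs. The LP relaxation minimizes their sum. For non-negative potentials, the *integrality gap* is the minimum energy divided by the LP optimum.

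In a *tree metric*, the labels are distinct nodes of a rooted tree $T$ with positive edge lengths, and $d$ is path length. The tree is an $r$-HST if the labels are leaves, the edges from a node to its children have equal length, and lengths decrease by a factor of at least $r$ along each root-to-leaf path.

A *junction* is the root, a leaf, or a node with at least two children. A *chain* is a path between consecutive junctions. We say that $T$ has *effective depth* at most $h$ if, on every root-to-leaf path and for every $\lambda>0$, the chains of length at most $\lambda$ have total length at most $h\lambda$. Necessarily $h\ge1$. This condition holds in two cases of interest:

- Each root-to-leaf path has at most $h$ chains, however many labels lie along them.
- $T$ is an $r$-HST and $h=r/(r-1)$.

Logarithms are to base 2. We use the following published result, which assumes the Unique Games Conjecture (UGC) [13].

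**Theorem 3.1 [21]:** Fix a finite metric $d$ and $\alpha>1$. Suppose that some MRF with label metric $d$ and non-negative potentials has integrality gap greater than $\alpha$. Under the UGC, it is NP-hard to approximate the minimum energy within a factor $\alpha$ on MRFs with label metric $d$ and non-negative potentials.

## 4 The Move Making Algorithm

We first replace the tree by a random hierarchy whose bottom clusters are lines. We then solve the lines exactly and combine their labelings from the bottom up.

### 4.1 A Hierarchy with Linear Leaves

Regard $T$ as a union of line segments. Let $\zeta(z)$ be the distance from a point $z$ to the nearest junction, and put $K=64h^2$.

At scale $\Delta$, call $z$ *active* if $\zeta(z)\ge\Delta/K$. Let $\phi(z)$ be the length of the active part of the path from the root to $z$. Draw $\xi$ uniformly from $[0,\Delta)$. The *cut points* are the active points with $\phi(z)\in\xi+\Delta\mathbb Z$. Almost surely, no node of $T$ is a cut point. A set of active points of total length $x$ contains $x/\Delta$ cut points in expectation.

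We claim that removing the cut points leaves components of diameter at most $4\Delta$. Consider a downward path without cut points, and put $\lambda=\Delta/K$. Its active length is at most $\Delta$. A chain has inactive length at most $2\lambda$, so every chain contained in the path has length at most $2\Delta$. The inactive length of the path comes from three sources:

- At most two partial chains contribute $4\lambda$.
- Chains of length at most $2\lambda$ contribute at most $2h\lambda$.
- For each $1\le i\le\lceil\log K\rceil$, at most $2h$ chains have length in $(2^i\lambda,2^{i+1}\lambda]$. Each contributes at most $2\lambda$.

The total is at most $(4+2h+4h\lceil\log K\rceil)\lambda\le42h^2\lambda\le\Delta$. The path therefore has length at most $2\Delta$, which proves the claim.

Now let $\delta_s=2^{-s}\operatorname{diam}(T)$. The only cluster of level 0 is $T$. A cluster is *terminal* if all its labels lie on one chain. A non-terminal cluster of level $s$ is split at the cut points of scale $\delta_s/8$. The components that contain labels are its children, of level $s+1$. A cluster of level $s$ has diameter at most $\delta_s$, so the process ends. For a cluster $p$ of level $s$ we write $\delta_p=\delta_s$.

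Define $\hat d(i,j)=d(i,j)$ if $i$ and $j$ share a terminal cluster. Otherwise let $\hat d(i,j)=\delta_p$, where $p$ is the last cluster containing both. Note that $\hat d\le\delta_p$ within every cluster $p$.

**Lemma 4.1:** For all labels $i,j$, we have $d(i,j)\le\hat d(i,j)$ and $\mathbb E\,\hat d(i,j)\le(81+16\log h)\,d(i,j)$.

*Proof.* The first inequality follows from the diameter bound.

Suppose that $i$ and $j$ are separated when a cluster of level $s$ is split. This cluster is connected and non-terminal, so it contains a junction. Hence the path from $i$ to $j$ contains a cut point $z$ with

$$\delta_s/(8K)\le\zeta(z)\le\delta_s. \tag{1}$$

If the points of the path satisfying (1) have total length $x_s$, this event has probability at most $8x_s/\delta_s$. Each point satisfies (1) for at most $1+\log(8K)=10+2\log h$ values of $s$. Therefore

$$\mathbb E\,\hat d(i,j)\le d(i,j)+8\sum_sx_s\le(81+16\log h)\,d(i,j).\qquad\square$$

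### 4.2 The Moves

Let $\hat Q=U+\hat P$ be the energy with $\hat d$ in place of $d$. For each cluster $p$ we compute a labeling $f^p$ that uses only labels in $p$.

If $p$ is terminal, its labels lie on a line. We minimize $\hat Q$ over these labels exactly, with one $st$-MINCUT [11].

Otherwise we follow [18]. We initialize $f^p$ to the labeling of one child. A move selects a child $q$ and lets any set of variables adopt their labels from $f^q$. We make improving moves until none exists.

Each move is an $st$-MINCUT problem. If an endpoint of an edge already has a label in $q$, its two options coincide, and the edge term is unary. If neither endpoint does, both mixed choices have distance $\delta_p$, and the other two choices have distance at most $\delta_p$. The edge term is therefore submodular.

The output $f$ is the labeling of the root cluster.

**Lemma 4.2:** For real unary potentials and every fractional solution $\mu$, we have $\hat Q(f)\le U(\mu)+10\hat P(\mu)$.

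*Proof.* For a cluster $p$, let $X^p_a=\mu_a(p)$ and $Y^p_{ab}=\mu_{ab}(p\times p)$. Define

$$B^p=\sum_{(a,b)}w_{ab}\left(X^p_a+X^p_b-2Y^p_{ab}\right),$$

$$C^p(g)=\sum_aX^p_a\,\theta_a(g(a))+\sum_{(a,b)}w_{ab}Y^p_{ab}\,\hat d(g(a),g(b)).$$

The bracket in $B^p$ is the $\mu_{ab}$-probability that exactly one of the two labels lies in $p$.

For $S\subseteq\mathcal V$, let $\hat Q_S$ be the energy of the MRF induced on $S$, and let $w(\partial S)$ be the weight of the edges leaving $S$. Suppose that $g$ takes labels in $p$, and that replacing $f^p$ by $g$ on $S$ does not lower $\hat Q$. Then

$$\hat Q_S(f^p)\le\hat Q_S(g)+\delta_p\,w(\partial S). \tag{2}$$

*Non-terminal clusters.* For a child $q$ of $p$, apply (2) with $g=f^q$ and $S=\{a:X^q_a>\tau\}$, and integrate over $\tau\in(0,1)$. An edge lies inside $S$ with probability $\min(X^q_a,X^q_b)\ge Y^q_{ab}$, and it leaves $S$ with probability $|X^q_a-X^q_b|$. Thus

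$$C^q(f^p)\le C^q(f^q)+\delta_p\sum_{(a,b)}w_{ab}\left(\max(X^q_a,X^q_b)-Y^q_{ab}\right)\le C^q(f^q)+\delta_pB^q.$$

We also have

$$\sum_{(a,b)}w_{ab}\Big(Y^p_{ab}-\sum_qY^q_{ab}\Big)=\tfrac12\Big(\sum_qB^q-B^p\Big),$$

so $C^p(f^p)\le\sum_qC^q(f^p)+\frac12\delta_p\sum_qB^q$. Since $\delta_p=2\delta_q$, we conclude that

$$C^p(f^p)\le\sum_q\left(C^q(f^q)+3\delta_qB^q\right). \tag{3}$$

*Terminal clusters.* Order the labels of $p$ along their chain. For a point $z$ of the segment they span, let $F_a(z)$ be the $\mu_a$-mass of the labels of $p$ up to $z$. Take $S=\{a:X^p_a>\tau\}$. For $a\in S$, let $g(a)$ be the first label at which $F_a$ exceeds $\tau$. Each label $i\in p$ is chosen for a set of $\tau$ of measure $\mu_a(i)$.

A point $z$ that is not a label separates $g(a)$ from $g(b)$ only if $\tau$ lies between $F_a(z)$ and $F_b(z)$. Moreover,

$$|F_a(z)-F_b(z)|\le\mu_{ab}\{(i,j)\in p\times p:z\text{ separates }i,j\}+X^p_a+X^p_b-2Y^p_{ab}.$$

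The segment has length at most $\delta_p$. Integrating this inequality over $z$, and (2) over $\tau$, gives

$$C^p(f^p)\le\sum_a\sum_{i\in p}\mu_a(i)\theta_a(i)+\sum_{(a,b)}w_{ab}\sum_{i,j\in p}\mu_{ab}(i,j)\,\hat d(i,j)+2\delta_pB^p. \tag{4}$$

*Summation.* At the root, $C^p(f^p)=\hat Q(f)$ and $B^p=0$. Apply (3) recursively and then (4). The unary terms add up to $U(\mu)$, and pairs within a terminal cluster are charged $\hat d$ once. The remaining terms total at most $5\sum_q\delta_qB^q$.

A pair $i,j$ separated at $p$ contributes to $B^q$ only along two descending sequences of clusters. Their values $\delta_q$ sum to at most $2\delta_p=2\hat d(i,j)$. Such a pair is therefore charged at most $10\hat d(i,j)$. $\square$

Since $Q\le\hat Q$, the two lemmas give the upper bound.

**Theorem 4.3:** Let $T$ have effective depth at most $h$, and put $\beta=810+160\log h$. For real unary potentials and every fractional solution $\mu$, the algorithm returns a labeling with

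$$\mathbb E\,Q(f)\le U(\mu)+\beta P(\mu).$$

**Running time.** For non-negative rational potentials, a standard modification gives polynomial time. A labeling of energy zero is easy to find if one exists. Otherwise, by trying polynomially many powers of two, we may assume a value $G$ with $\mathrm{OPT}\le G\le2\,\mathrm{OPT}$.

Cap the unary potentials at $4\beta G$. Accept only moves that gain more than $G/M$, where $M$ is the number of clusters, which is polynomial in the input size. Every $f^p$ is at least as good as some constant labeling, so at most $4\beta NM$ moves are accepted per cluster.

The proof of Lemma 4.2 loses at most $G$ in total. By Markov's inequality, the capped energy is at most $2(\beta\,\mathrm{OPT}+G)<4\beta G$ with probability at least $1/2$. In that event no capped entry is used, and $Q(f)\le2(\beta+2)\,\mathrm{OPT}$.

## 5 A Matching Integrality Gap

Suppose that two equal packets of probability mass descend a binary tree, one after the other, and take opposite sides of a fork. The final distribution does not record which packet went left. A labeling that follows the first packet does record it, and so it must make a long jump for one of the two orders. In § 5.1 we arrange for this to happen at every scale. In § 5.2 we use non-negative unary potentials to force labelings to follow the packets.

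### 5.1 Exchanging Packets at Every Scale

Fix $k\ge1$ and $n=2^k$. Let $\mathcal B$ be the complete binary tree of strings of length at most $n$, with unit edges and metric $d_{\mathcal B}$.

We define a randomized procedure $\mathrm{Push}(j,p,b,\nu)$ that modifies a probability distribution on $\mathcal B$. Here $b$ is a bit, and the *packet* $\nu$ is a part of the current mass, located at depth $p$.

If $j=0$, the procedure takes one step. For every string $z$, it moves mass $\nu(z)$ from $z$ to its child $zb$.

If $j\ge1$, put $\ell=2^{j-1}$, split $\nu$ into two copies of $\nu/2$, and proceed as follows.

1. Apply $\mathrm{Push}(j-1,p,b,\cdot)$ to the first half. Then draw a fair bit $c$.
2. Apply $\mathrm{Push}(j-1,p+\ell,c,\cdot)$ to the first half.
3. Apply $\mathrm{Push}(j-1,p,b,\cdot)$ to the second half.
4. Apply $\mathrm{Push}(j-1,p+\ell,1-c,\cdot)$ to the second half.

We start with unit mass at the root and apply $\mathrm{Push}(k,0,0,\cdot)$ to it. Two properties of a call of level $j$ follow by induction.

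- **(A)** The call appends to each string of its packet the bit $b$, followed by $2^j-1$ uniform bits. Its final distribution does not depend on the bits $c$ that it draws.
- **(B)** Throughout the call, all mass outside its packet stays at depths at most $p$ or at least $p+2^j$.

**The graph.** Let $G_0$ be a single edge. The graph $G_j$ consists of one copy of $G_{j-1}$ followed by two parallel *branches*, each made of three copies of $G_{j-1}$ in series. The first copy represents step 1, and branch $c$ represents steps 2 to 4.

Each vertex $a$ of $G_k$ receives the distribution $\mu_a$ present at the corresponding moment. By (A), this is well defined where two branches meet. For an edge $(a,b)$, let $\mu_{ab}$ be the coupling given by the step.

An execution traces a random *route* with $4^k=n^2$ edges from the source to the sink. Let $w_{ab}$ and $w_a$ be the probabilities that the route uses an edge and a vertex, respectively. Each step moves mass $1/n$ over distance 1, so

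$$P(\mu)=n. \tag{5}$$

**The rewards.** In a copy of $G_j$ with $j\ge1$, call the vertex where the branches start a *fork of level $j$*. Different copies have different forks. For such a fork $a$, let $M_a$ be the set of strings of length $p+\ell$. By (B), only the first half of the packet is at that depth. Every route passes through $4^{k-j}$ forks of level $j$. Hence

$$\mu_a(M_a)=2^{j-k-1},\qquad\sum_{a\text{ of level }j}w_a=4^{k-j}. \tag{6}$$

Put $\pi(a)=w_a/n^2$ for every vertex except the sink, where $\pi=0$. Then $\pi$ is a probability distribution. Define the *reward*

$$\rho_a(z)=n^2\,2^{j-3}\,\mathbf 1[z\in M_a]$$

at a fork of level $j$, and set $\rho_a=0$ at all other vertices. Call a labeling $f$ of $G_k$ *supported* if $\mu_a(f(a))>0$ for all $a$.

**Lemma 5.1:** Every supported labeling satisfies $P(f)\ge\sum_a\pi(a)\rho_a(f(a))$.

*Proof.* Let $a$ be a fork of level $j$ with $f(a)\in M_a$. Call an edge *long* if the labels of its endpoints are at distance at least $\ell=2^{j-1}$.

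For $c\in\{0,1\}$, let $S_c$ be the set of strings of length greater than $p+\ell$ whose bit number $p+\ell+1$ equals $c$. Let $Z_c$ consist of the strings in $S_c$ of length at least $p+2\ell$. Every string in $Z_c$ is at distance at least $\ell$ from every string outside $S_c$.

Suppose that some route through branch $c$ has no long edge. We follow the label along this route.

During step 2, the distributions are supported on the union of three sets: $M_a\cup S_c$, $Z_{1-c}$, and the strings of length at most $p$. The first set is at distance at least $\ell$ from the other two. The label starts in it, and therefore stays in it. At the end of step 2, no mass lies at a depth strictly between $p$ and $p+2\ell$. The label is then in $Z_c$.

During steps 3 and 4, all the mass in $S_c$ lies in $Z_c$. The label cannot leave $Z_c$ without a long edge, so it ends in $Z_c$.

The two branches end at the same vertex, and $Z_0\cap Z_1=\emptyset$. Hence, for at least one branch, *every* route through it has a long edge. The long edges in this copy of $G_j$ therefore have total weight at least $w_a/2$.

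The copies of $G_j$ are edge-disjoint. Let $W_j$ be the weight of all edges of $G_k$ whose labels are at distance at least $2^{j-1}$. We have shown that

$$W_j\ge\tfrac12\sum_{a\text{ of level }j}w_a\,\mathbf 1[f(a)\in M_a].$$

Finally, every $x\ge0$ satisfies $x\ge\sum_{j\ge1}2^{j-2}\,\mathbf 1[x\ge2^{j-1}]$. So $P(f)\ge\sum_{j=1}^k2^{j-2}W_j$, which gives the lemma. $\square$

The fractional solution collects much more reward than it pays. Draw $a\sim\pi$ and $z\sim\mu_a$, and let $R=\rho_a(z)$. By (6), level $j$ contributes $4^{k-j}2^{j-3}2^{j-k-1}=n/16$ to the mean of $R$. Thus

$$\Gamma:=\mathbb E R=\frac{kn}{16},\qquad\mathbb ER^2=\sum_{j=1}^kn^22^{j-3}\cdot\frac n{16}\le\frac{n^4}{64}. \tag{7}$$

### 5.2 From Rewards to Non-Negative Potentials

Rewards are negative unary potentials. Adding a constant to make them non-negative would overwhelm the pairwise cost. We instead nest $D=n^2$ independent copies of the construction, and charge only for a shortfall in the average reward.

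**The labels.** A label is a tuple $\mathbf z=(z_1,\dots,z_D)\in\mathcal B^D$, written as the word $z_1\#z_2\#\cdots z_D\#$. Let $T_n$ be the prefix tree of these words, and put $\kappa=1/(8n)$. If a prefix contains $t-1$ symbols $\#$ and its unfinished block has $s$ bits, the edges to its children have length $\kappa^{t-1}2^{-s/n}$.

This tree is a $2^{1/n}$-HST with at most three children per node. Its depth is at most $(n+1)D\le2n^3$, and $2^{n^3}\le H\le2^{2n^3}$.

We need two estimates of its metric $d$. The first is that, for every $t$,

$$d(\mathbf z,\mathbf z')\ge\tfrac12\kappa^{t-1}d_{\mathcal B}(z_t,z'_t). \tag{8}$$

Assume $z_t\ne z'_t$. If $t$ is the first differing coordinate, the path contains $d_{\mathcal B}(z_t,z_t')$ edges of length at least $\kappa^{t-1}/2$. If the first difference is at $u<t$, the path contains two $\#$-edges of block $u$. Their total length is at least $\kappa^{u-1}\ge8n\kappa^{t-1}$, while $d_{\mathcal B}\le2n$.

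For the second estimate, suppose that $\mathbf z$ and $\mathbf z'$ differ only in coordinate $t$, with $d_{\mathcal B}(z_t,z_t')=1$. The path has three edges in block $t$ and at most $2(n+1)$ in each later block. Hence

$$d(\mathbf z,\mathbf z')\le\kappa^{t-1}\left(3+\frac{2(n+1)}{8n-1}\right)\le4\kappa^{t-1}. \tag{9}$$

**The MRF.** The variables are the tuples $\mathbf a=(a_1,\dots,a_D)$ of vertices of $G_k$. Two tuples are neighbors if they agree outside one coordinate $t$ and form an edge $(a_t,b_t)$ of $G_k$ there. The weight of this edge is

$$\frac{2\,w_{a_tb_t}}{D\,\kappa^{t-1}}\prod_{u\ne t}\pi(a_u).$$

Write $\pi(\mathbf a)=\prod_t\pi(a_t)$ and $\bar\rho_{\mathbf a}(\mathbf z)=\frac1D\sum_t\rho_{a_t}(z_t)$. The unary potentials are

$$\theta_{\mathbf a}(\mathbf z)=\begin{cases}\pi(\mathbf a)\max\{0,\ \Gamma-\bar\rho_{\mathbf a}(\mathbf z)\}&\text{if }\mu_{a_t}(z_t)>0\text{ for all }t,\\ \Gamma&\text{otherwise.}\end{cases}$$

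**Theorem 5.2:** This MRF, with non-negative potentials and label tree $T_n$, has integrality gap at least $k/130$.

*Proof.* We first show that every labeling $f$ has energy at least $\Gamma$. This is immediate if some variable falls in the second case of the definition of $\theta$.

Otherwise, fix $t$ and all coordinates of $\mathbf a$ except $a_t$. The map $a_t\mapsto f(\mathbf a)_t$ is a supported labeling of $G_k$. Apply (8) and Lemma 5.1 to it, and sum over $t$ and the fixed coordinates. This gives

$$P(f)\ge\sum_{\mathbf a}\pi(\mathbf a)\,\bar\rho_{\mathbf a}(f(\mathbf a)).$$

Adding the unary potentials yields $Q(f)\ge\sum_{\mathbf a}\pi(\mathbf a)\Gamma=\Gamma$.

For the fractional solution, give $\mathbf a$ the product distribution $\bigotimes_t\mu_{a_t}$. On an edge in direction $t$, couple coordinate $t$ by $\mu_{a_tb_t}$, and keep the other coordinates equal. By (5) and (9), each direction costs at most $8n/D$. The pairwise cost is therefore at most $8n$.

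The unary cost is $\mathbb E\max\{0,\Gamma-\bar R\}$, where $\bar R$ is the average of $D$ independent copies of $R$. By (7), it is at most

$$\sqrt{\operatorname{Var}\bar R}\le\sqrt{\frac{n^4}{64D}}=\frac n8.$$

The gap is thus at least $(kn/16)/(65n/8)=k/130$. $\square$

## 6 The Optimal Approximation Bounds

Combining the two sections gives the main result.

**Theorem 6.1:** For MRFs with non-negative potentials, the worst-case integrality gap of the LP relaxation is as follows.

| Label trees | Integrality gap |
|---|---|
| Depth at most $h$, or effective depth at most $h$, for $h\ge2$ | $\Theta(\log h)$ |
| $r$-HSTs, for $r>1$ | $\Theta\left(1+\log\frac r{r-1}\right)$ |
| $H\ge4$ labels and depth at most $2\log H$ | $\Theta(\log\log H)$ |

In each case, a randomized polynomial-time graph cut algorithm achieves an approximation bound of the stated order. Under the UGC, it is NP-hard to achieve $c$ times the stated expression, for an absolute constant $c>0$, whenever this factor exceeds 1.

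*Proof.* The upper bounds follow from Theorem 4.3 and the modification after it, with effective depth $h$, $r/(r-1)$ and $2\log H$ respectively.

For the lower bounds, choose the largest $n=2^k$ that satisfies the relevant condition below. If there is none with $k\ge1$, the trivial bound of 1 suffices.

- In the first row we require $2n^3\le h$. Then $k\ge\frac13\log h-2$.
- In the second row we require $2^{1/n}\ge r$, so that $T_n$ is an $r$-HST. Then $k\ge\log\frac1{r-1}-2$.
- In the third row we require $2^{2n^3}\le H$. Then $k\ge\frac13\log\log H-2$. We attach extra leaves to the root until there are $H$ labels, and give them unary potential $\Gamma$ at every variable.

Theorem 5.2 gives the gaps, and Theorem 3.1 gives the hardness. $\square$

## 7 Discussion

The constant guarantee of hierarchical graph cuts depends on the separation of the tree. As $r\to1$, the loss can be reduced from order $1/(r-1)$ to order $\log\frac1{r-1}$, and no further relative to the LP. Under the UGC, tighter polynomial-time relaxations cannot improve this order either, unless P = NP. A proof of the UGC has recently been announced, as reported in [6], but we do not rely on it.

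Our results concern worst-case guarantees. We have not optimized the constants or evaluated the algorithm experimentally. For arbitrary trees with $H$ labels, Theorem 5.2 gives a gap of $\Omega(\log\log H)$, and Theorem 4.3 gives an upper bound of the same order whenever the effective depth is polylogarithmic in $H$. We have not proved this upper bound for trees with long, frequently branching paths, such as caterpillars.
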